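\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\mA}{{\rm A}}
\newcommand{\mB}{{\rm B}}
\newcommand{\mC}{{\rm C}}
\newcommand{\mI}{{\rm I}}
\newcommand{\mP}{{\rm P}}
\newcommand{\mT}{{\rm T}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Variance Bound for\\ Privacy-Preserving Stochastic PDMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes that solve an optimisation problem together often wish to keep their own data secret. Subspace perturbation masks this data by starting the primal-dual method of multipliers (PDMM) at a random point, which is useful only if the initial noise survives the iterations. For randomly scheduled updates, Jordan, Li and Heusdens proved a lower bound on the variance of the surviving noise. In this paper we give a shorter, self-contained proof of their bound. It rests on one scalar inequality, $g_{k+1}(t)\ge g_k(\rho t)$, obtained from a finite average over the most recent update. No conditional expectations, matrix powers or external lemmas are needed. The argument gives the bound in every direction, not only along the coordinate axes, and yields the exact synchronous formula as an equality case. A small example shows how far the comparison with synchronous updates can be taken.
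\end{abstract}

\section{Introduction}

Many signal processing tasks are now carried out by networks of devices without a central processor. Each device holds part of the data and exchanges intermediate results with its neighbours. When the data consists of medical records or household power readings, for instance, these exchanges have to be designed so that they do not give it away.

Several remedies are available. Homomorphic encryption \cite{gentry} allows computation on hidden values, but is costly to repeat in every iteration. Differential privacy \cite{dwork} is cheap and pays for its guarantees with accuracy. Secret sharing \cite{cramer} keeps the result exact, but calls for a protocol fitted to the problem. Subspace perturbation, due to Li, Heusdens and Christensen \cite{li20}, places noise in a component of the auxiliary variable that the optimiser does not depend on. For synchronous updates, the second moment of this component is known exactly \cite{li22}.

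Under asynchronous updates the noisy component is coupled to the rest of the algorithm. Jordan, Li and Heusdens \cite{jlh} showed that, for uniform update probabilities, its second moment still obeys an explicit lower bound. This is the main result of their paper, and theirs is the only earlier proof we know of. It derives a recursion for the conditional mean of the iterates given the initial state, and projects it using a commutation lemma from \cite{li22}. It then solves the recursion with a matrix power formula, also from \cite{li22}, applies the conditional Jensen inequality, and multiplies out the resulting matrices.

In this paper we show that the mean trajectory need not be computed at all. We measure the iterate along one deterministic vector and remove the updates one at a time, starting with the last. Removing an update rescales one part of that vector and cannot increase the second moment. Once all updates are removed, only the initial noise is left. Two ingredients are shared with \cite{jlh}: a uniform random update is on average a damped synchronous one, and the square is convex. The splitting into symmetric and antisymmetric parts underlies the synchronous analysis of \cite{li22} (see also \cite[Sec.~IV-B]{adqsp}), and running a test function backwards in time is a standard device for Markov chains. Our contribution is to combine these so that the proof becomes scalar.

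\section{Notations and problem statement}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph without isolated nodes, and let $\mathcal N_i$ be the set of neighbours of node $i$. A superscript $(k)$ counts iterations, $X$ and $Z$ are the random versions of $x$ and $z$, and $\|\cdot\|$ is the Euclidean norm. We put $0^0=1$.

The nodes wish to solve
\begin{equation}
\text{minimise}\ \ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\qquad
\text{subject to}\ \ \mA_{ij}x_i+\mA_{ji}x_j=0,\quad (i,j)\in\mathcal E,
\label{eq:problem}
\end{equation}
where $f_i$ is closed, convex and proper and depends on the private data of node $i$. As in \cite{jlh}, we take consensus constraints, $\mA_{ij}=-\mA_{ji}=\mI$ for $i>j$. Other linear constraints are treated at the end of Section~\ref{sec:bound}.

\section{Background}

\subsection{PDMM}

PDMM \cite{zhang,sherson} keeps two auxiliary variables $z_{i|j}$ and $z_{j|i}$ for each edge, stacked in a vector $z\in\mathbb R^{2m}$. Define the matrices $\mC$ and $\mP$ by
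\[
(\mC x)_{i|j}=\mA_{ij}x_i,\qquad (\mP z)_{i|j}=z_{j|i},
\]
so that $\mP^\mT=\mP$ and $\mP^2=\mI$. For $c>0$ and $\theta\in(0,1]$, synchronous $\theta$-averaged PDMM reads
\begin{align}
x^{(k+1)}&=\arg\min_x\Big(f(x)+z^{(k)\mT}\mC x+\frac c2\|\mC x\|^2\Big),\label{eq:x}\\
z^{(k+1)}&=z^{(k)}+\theta\big((\mP-\mI)z^{(k)}+2c\mP\mC x^{(k+1)}\big).\label{eq:z}
\end{align}

\subsection{Threat model and privacy metric}

In the setting of \cite{jlh}, some nodes follow the protocol but pool what they learn, and the links may be tapped. The initial values $z^{(0)}_{i|j}$ are sent securely, and afterwards only increments are sent in the clear. The auxiliary variables on edges between honest nodes then act as additive masks for the subgradients of the $f_i$. The quantity bounded in \cite{jlh}, and here, is the second moment of the noise component defined next. The resulting mutual information is studied in \cite{jlh} by simulation, and we make no claim about it.

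\section{Privacy preservation}

Let $\Psi={\rm ran}(\mC)+{\rm ran}(\mP\mC)$, and let $\Pi$ be the orthogonal projection onto
\[
\Psi^\perp=\ker(\mC^\mT)\cap\ker(\mC^\mT\mP).
\]
The component $Z^{(k)}_{\Psi^\perp}=\Pi Z^{(k)}$ does not enter \eqref{eq:x}, and it carries the noise used by subspace perturbation. For $\alpha\in(0,1]$, put
\begin{equation}
\mB_k(\alpha)=\frac{\sigma^2}{2}\,\Pi\Big((\mI+\mP)+|1-2\alpha|^{2k}(\mI-\mP)\Big).
\label{eq:B}
\end{equation}
If $\E(Z^{(0)}Z^{(0)\mT})=\sigma^2\mI$, then under synchronous updates $Z^{(k)}_{\Psi^\perp}$ has second moment matrix $\mB_k(\theta)$ \cite{li22}. We will not use this fact, but will recover it along the way.

\section{Privacy preservation with stochastic PDMM}
\label{sec:bound}

In stochastic PDMM \cite{jsh}, a random diagonal matrix $U^{(k+1)}$ with entries in $\{0,1\}$ selects the entries of $z$ that are refreshed. Thus \eqref{eq:z} becomes
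\begin{equation}
Z^{(k+1)}=Z^{(k)}+\theta U^{(k+1)}R^{(k)},\qquad
R^{(k)}=(\mP-\mI)Z^{(k)}+2c\mP\mC X^{(k+1)}.
\label{eq:stoch}
\end{equation}
We use the following assumptions, all made in \cite{jlh}:
\begin{itemize}
\item[a)] $U^{(k+1)}$ is independent of $(Z^{(k)},X^{(k+1)})$ for every $k$;
\item[b)] $\E(U^{(k+1)})=\mu\mI$ for every $k$, where $\mu\in(0,1]$;
\item[c)] $\E(Z^{(0)}Z^{(0)\mT})=\sigma^2\mI$.
\end{itemize}
The entries of $U^{(k+1)}$ may depend on each other. Activating one uniformly chosen node $i$, which refreshes $z_{j|i}$ for all $j\in\mathcal N_i$, gives $\mu=1/|\mathcal V|$. Synchronous PDMM is the case $\mu=1$.

Fix $w\in\mathbb R^{2m}$, and split $v=\Pi w$ as $v=v_++v_-$ with $v_\pm=\frac12(v\pm\mP v)$. From $\mC^\mT v=\mC^\mT\mP v=0$ and $\mP=\mP^\mT=\mP^{-1}$ we read off
\begin{equation}
\mP v_\pm=\pm v_\pm,\qquad v_\pm\in\Psi^\perp,\qquad v_+^\mT v_-=0.
\label{eq:split}
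\end{equation}
Put $\rho=1-2\theta\mu$ and, for $t\in\mathbb R$,
\[
g_k(t)=\E\Big(\big((v_++tv_-)^\mT Z^{(k)}\big)^2\Big)\in[0,\infty].
\]

\begin{lemma}\label{lem:step}
For all $k\ge0$ and $t\in\mathbb R$ we have $g_{k+1}(t)\ge g_k(\rho t)$, with equality if $\mu=1$.
\end{lemma}

\begin{proof}
Let $u$ run over the finitely many values of $U^{(k+1)}$, with probabilities $p_u$, and let
\[
Y_u=(v_++tv_-)^\mT\big(Z^{(k)}+\theta uR^{(k)}\big).
\]
By \eqref{eq:split}, $(v_++tv_-)^\mT R^{(k)}=-2t\,v_-^\mT Z^{(k)}$. Since $\sum_up_uu=\mu\mI$, this gives $\sum_up_uY_u=(v_++\rho tv_-)^\mT Z^{(k)}$. By a) and the convexity of the square,
\[
g_{k+1}(t)=\E\Big(\sum_up_uY_u^2\Big)\ge\E\bigg(\Big(\sum_up_uY_u\Big)^2\bigg)=g_k(\rho t).
\]
If $\mu=1$, the sums have the single term $u=\mI$.
\end{proof}

\begin{theorem}\label{thm:main}
Under {\rm a)--c)}, for all $k\ge0$ and $w\in\mathbb R^{2m}$,
\begin{equation}
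\E\Big(\big(w^\mT Z^{(k)}_{\Psi^\perp}\big)^2\Big)\ \ge\ \sigma^2\big(\|v_+\|^2+\rho^{2k}\|v_-\|^2\big)\ =\ w^\mT\mB_k(\theta\mu)\,w,
\label{eq:main}
\end{equation}
with equality if $\mu=1$. In particular, the bound of {\rm\cite{jlh}} holds entry by entry:
\begin{equation}
{\rm diag}\Big(\E\big(Z^{(k)}_{\Psi^\perp}Z^{(k)\mT}_{\Psi^\perp}\big)\Big)\ \ge\
{\rm diag}\Big(\frac{\sigma^2}{2}\,\Pi\big((\mI+\mP)+|1-2\theta\mu|^{2k}(\mI-\mP)\big)\Big).
\label{eq:diag}
\end{equation}
\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:main} is $g_k(1)$. By Lemma~\ref{lem:step}, c) and \eqref{eq:split},
\[
g_k(1)\ge g_{k-1}(\rho)\ge\dots\ge g_0(\rho^k)=\sigma^2\big(\|v_+\|^2+\rho^{2k}\|v_-\|^2\big),
\]
with equality throughout if $\mu=1$. This equals $w^\mT\mB_k(\theta\mu)w$, because $\frac12w^\mT\Pi(\mI\pm\mP)w=v_\pm^\mT w=v_\pm^\mT v=\|v_\pm\|^2$ by \eqref{eq:split}. Taking $w$ to be a coordinate vector gives \eqref{eq:diag}.
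\end{proof}

This completes the proof of the bound. The iterates appear only inside expectations of nonnegative variables, so no moment condition on the data is needed. We close the section with three consequences.

\medskip\noindent\emph{Comparison with synchronous updates.}
By the equality case, the right-hand side of \eqref{eq:main} is exactly the second moment for synchronous $\theta\mu$-averaged PDMM. Moreover,
\[
(1-2\theta\mu)^2-(1-2\theta)^2=4\theta(1-\mu)\big(1-\theta(1+\mu)\big).
\]
Hence, if $\theta(1+\mu)\le1$, the second moment under stochastic updates is at least that under synchronous updates with the same $\theta$, for all $k$ and $w$. This makes precise the comparison drawn in \cite{jlh} for small $\theta\mu$. For single-node activation the condition reads $\theta\le|\mathcal V|/(|\mathcal V|+1)$.

\medskip\noindent\emph{Centred moments.}
Suppose that $\E(Z^{(0)})=0$. Subtracting a constant $\tau$ inside the square in $g_k$, and from each $Y_u$, leaves the proof of Lemma~\ref{lem:step} unchanged and adds $\tau^2$ to $g_0$. Taking the infimum over $\tau$ shows that \eqref{eq:main} also bounds the variance of $w^\mT Z^{(k)}_{\Psi^\perp}$ from below.

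\medskip\noindent\emph{General linear constraints.}
The proof holds for any matrix $\mC$. For constraints $\mA_{ij}x_i+\mA_{ji}x_j={\rm b}_{ij}$, the vector $R^{(k)}$ gains the term $-c\,{\rm b}$, where ${\rm b}_{i|j}={\rm b}_{j|i}={\rm b}_{ij}$. If $\bar x$ is feasible, then ${\rm b}=(\mC+\mP\mC)\bar x\in\Psi$. The new term is therefore orthogonal to $v_\pm$, and Theorem~\ref{thm:main} still holds.

\section{Numerical example}

The following exact calculation shows that the comparison at equal $\theta$ does need a restriction on $\theta$. Take scalar variables on the graph formed by two triangles $\{1,2,3\}$ and $\{4,5,6\}$ and the edge $(3,4)$. Let $\theta=1$, activate one node uniformly at random, so that $\mu=1/6$, and let $w$ be the coordinate vector of the entry $3|4$. The cost functions are arbitrary.

We first find $v=\Pi w$. When the equations $\sum_{j\in\mathcal N_i}\mA_{ij}(v_+)_{i|j}=0$ are added for $i=1,2,3$, the triangle edges cancel, leaving $(v_+)_{3|4}=0$. Thus $\|v_+\|^2=v_+^\mT w=0$ and $v=v_-$. The vectors $h\in\Psi^\perp$ with $\mP h=-h$ correspond to edge weights $\mA_{ij}h_{i|j}=\mA_{ji}h_{j|i}$ that sum to zero at every node. Up to scaling, these weights are $2$ on $(3,4)$, $-1$ on the four adjacent edges, and $1$ on the remaining two. Hence $v$ is the projection of $w$ onto this $h$, and $\|v\|^2=(h^\mT w)^2/\|h\|^2=4/20=1/5$.

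Now write $v^\mT z=\sum_{(p,q)\in\mathcal E}v_{p|q}(z_{p|q}-z_{q|p})$. Activating node $i$ replaces $z_{j|i}$ by $z_{i|j}+2c\mA_{ij}x_i$ for $j\in\mathcal N_i$. The terms of the edges at $i$ then add up to $-2cx_i(\mC^\mT v)_i=0$, and the other terms are unchanged. The initial terms are orthogonal by c), and each is kept with probability $2/3$. The second moment of $(Z^{(1)}_{\Psi^\perp})_{3|4}$ is therefore $\frac23\sigma^2\|v\|^2$. With $\rho=2/3$, we obtain:
\begin{center}
\begin{tabular}{ccc}
lower bound \eqref{eq:diag} & asynchronous, $\theta=1$ & synchronous, $\theta=1$\\ \hline
\rule{0pt}{2.6ex}$4\sigma^2/45$ & $6\sigma^2/45$ & $9\sigma^2/45$
\end{tabular}
\end{center}
The bound holds strictly, while the asynchronous value lies below the synchronous one.

\section{Conclusion}

In this paper we reproved the variance bound of Jordan, Li and Heusdens for stochastic PDMM, with the same constants and under the same assumptions, by iterating a scalar inequality for a single update. The argument extends the bound from coordinates to all directions and recovers the synchronous formula. It also shows that stochastic updates retain at least as much noise variance as synchronous ones when $\theta(1+\mu)\le1$. An example shows that this comparison can fail for $\theta=1$.

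\end{document}
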